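# ON THE BREAKDOWN POINT AND MAXBIAS OF REGRESSION ESTIMATES THAT MINIMIZE A MONOTONE RESIDUAL SCALE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Berrendero and Zamar showed how the maxbias curve of an estimate minimizing a monotone functional of the absolute residuals depends on the distribution of the regressors. We study how well one monotone, scale equivariant functional can perform over all regressor distributions. If $\Delta$ is the largest probability of a hyperplane through the origin, the best possible breakdown point is $(1-\Delta)/(2-\Delta)$. We prove that, in the worst case over regressors and symmetric unimodal errors, every such estimate misses this value by at least $1/16$, and that this constant is sharp. For normal errors the gap can be reduced to any $\delta>0$, but the smallest possible maxbias at normal regressors then has logarithm of order $1/[\delta\log(1/\delta)]$. We find the exact asymptotic constant for a class of errors which includes the normal, Laplace and Student laws. For these errors, we also show that such an estimate can have maxbias within a constant factor of the best least quantile estimate, uniformly in the regressors, only on a set of contamination fractions of Hausdorff dimension zero.

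**Keywords:** Robust regression, Maxbias curve, Breakdown point, Least quantile estimates, S-estimates, MM-estimates.

## 1 Introduction

Consider the linear model
$$y=\theta_0'x+u,\qquad x\in\mathbb R^p,$$
where $p\ge1$ is fixed, and the error $u\sim F_0$ is independent of the regressors $x\sim G_0$. Write $H_0$ for the law of $(x,y)$, and $V_\epsilon$ for the set of mixtures $(1-\epsilon)H_0+\epsilon\tilde H$ with $\tilde H$ arbitrary. If $F_{H,\theta}$ is the distribution function of $|y-\theta'x|$ under $H$, many robust estimates have the form
$$T(H)\in\arg\min_\theta J(F_{H,\theta}),\tag{1}$$
where $J$ is a measure of scale.

The set of minimizers is regression equivariant, so we take $\theta_0=0$. The maxbias curve and the breakdown point are
$$B_T(\epsilon;F_0,G_0)=\sup_{H\in V_\epsilon}\|T(H)\|,\qquad \epsilon^*(T;F_0,G_0)=\inf\{\epsilon:B_T(\epsilon;F_0,G_0)=\infty\}.$$
Ties in (1) may be broken in any way, and we set $B_T=\infty$ if some $H\in V_\epsilon$ has no minimizer.

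Martin, Yohai and Zamar (1989) and Yohai and Zamar (1993) established minimax-bias properties of the least $\alpha$-quantile estimates for elliptical regressors. Berrendero and Zamar (1995, 2001) obtained the maxbias curve of (1), for monotone $J$ satisfying some regularity conditions, without ellipticity. Their computations show that the curve changes considerably with $G_0$. This raises the question of whether one functional $J$ can be nearly optimal for every $G_0$.

A modest requirement is that the curve should not explode earlier than necessary. Let
$$\Delta=\max_{\|v\|=1}P_{G_0}(v'x=0),\qquad \pi=1-\Delta,\qquad \bar\epsilon(G_0)=\frac{\pi}{1+\pi}.$$
The maximum exists by upper semicontinuity, and dummy variables typically make it positive. The number $\bar\epsilon(G_0)$ is the upper bound for the breakdown point of equivariant estimates (see Maronna, Martin and Yohai, 2006, Chapter 5). Davies (1993) and Davies and Gather (2005) give the corresponding bound for metric neighborhoods.

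Müller (1995) and Mili and Coakley (1996) reached the finite-sample bound with trimmed estimates whose trimming is chosen according to the design. Mizera and Müller (1999) showed that no such choice is needed when only the responses can be contaminated, since the Cauchy M-estimate then attains the bound. The usual high breakdown estimates use a fixed $J$, and their difficulties with unbalanced binary regressors are well known (see Hubert, Rousseeuw and Van Aelst, 2008).

This paper shows that, when leverage points are allowed, no choice of a monotone scale $J$ removes these difficulties, and it determines the unavoidable loss. The lower bound of Yohai and Zamar (1993) concerns one model and one value of $\epsilon$. Ours come from linking many models, using a contaminated residual distribution at one of them to bound $J$ at the next.

Section 2 states the main results and Section 3 gives applications. Section 4 treats M-estimates with general scale, and Section 5 discusses the scope of the results. All proofs are in the appendix.

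## 2 Main results

We impose the following conditions on the estimate and on the model.

**Assumption 1** *$J(K)$ is finite and nonnegative for every distribution function $K$ on $[0,\infty)$, and:*

*(a) if $K_1\le K_2$ pointwise, then $J(K_1)\ge J(K_2)$;*

*(b) $J[K(\cdot/s)]=sJ(K)$ for $s>0$;*

*(c) $J(K)>0$ if $K(0)=0$.*

**Assumption 2** *$F_0$ has an even continuous density $f_0$, strictly decreasing on $[0,\infty)$, and $\Delta<1$.*

All the models below satisfy Assumption 2.

REMARK 1. Part (a) is the monotonicity condition of Berrendero and Zamar (1995). We do not require their conditions on limits. After an increasing transformation of the criterion, Assumption 1 covers their S-, $\tau$- and R-estimates. It also covers the least $\alpha$-quantile estimate $T_\alpha$, $0<\alpha<1$, for which $J(K)=K^{-1}(\alpha)=\inf\{r\ge0:K(r)\ge\alpha\}$.

Define the nominal breakdown point $b(T)=\sup_{G_0}\epsilon^*(T;\Phi,G_0)\le1/2$, where $\Phi$ is the standard normal law. Let $\mathcal M$ be the set of finite mixtures of nondegenerate centered normal laws. Our first result says that, as regards breakdown guarantees valid for all errors, every estimate is matched by a least quantile estimate at all regressor distributions simultaneously.

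**Theorem 1** *Let $T$ satisfy Assumption 1 and put $b=b(T)$. For every $G_0$,*
$$\inf_{F_0\in\mathcal M}\epsilon^*(T;F_0,G_0)\le\min\{b,\,(1-b)\pi\}.\tag{2}$$
*Conversely, for $0<b\le1/2$, the breakdown point of $T_{1-b}$ equals the right side of (2) at every model satisfying Assumption 2.*

Next we fix $F_0$ and allow $J$ to depend on it. The breakdown deficiency of $T$ is
$$d(T;F_0)=\sup_{G}\,[\bar\epsilon(G)-\epsilon^*(T;F_0,G)].$$
Let $F$ be the distribution function of $|u|$, and put
$$\bar F=1-F,\qquad Q(z)=F^{-1}(1-z),\qquad a(z)=-z\frac{d}{dz}\log Q(z),\quad 0<z<1.$$
The function $a$ is positive and continuous.

**Assumption 3** *The function $a$ is nondecreasing, and $a(2z)/a(z)\to1$ as $z\to0$.*

For a fixed error law the deficiency can be made arbitrarily small. The following theorem gives the price, which has to be paid even at regressors with $\Delta=0$.

**Theorem 2** *Let $F_0$ satisfy Assumptions 2 and 3. Let $\mathcal T_\delta$ be the class of estimates satisfying Assumption 1 with $d(T;F_0)\le\delta$. For every $G_0$ with $\Delta=0$ and every $0<\epsilon<1/2$,*
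$$\lim_{\delta\to0}\frac{\delta}{a(\delta)}\log\inf_{T\in\mathcal T_\delta}B_T(\epsilon;F_0,G_0)=I(\epsilon):=\int_0^\epsilon(1-t)\log\frac{1-t}{1-2t}\,dt.\tag{3}$$
*In particular, no such estimate has $d(T;F_0)=0$.*

REMARK 2. The constant in (3) is approached by the penalized quantile criteria
$$J_W(K)=\min_{0\le\beta\le1/2}\exp[W(\beta)]\,K^{-1}(1-\beta),\tag{4}$$
where $W(\beta)$ is an explicit convex penalty for discarding a fraction $\beta$ of the residuals.

Finally, we determine where the upper bound $\bar\epsilon$ can be attained exactly. For $E\subset(0,1/2)$, let
$$\Gamma(E)=\sup\Big\{\sum_{i=1}^n a(t_i-t_{i-1}):\ n\ge0,\ t_0<\dots<t_n\text{ in }E\Big\}.$$

**Theorem 3** *Let $F_0$ satisfy Assumptions 2 and 3, and let $E$ be a nonempty subset of an interval $[e_0,e_1]\subset(0,1/2)$. The following are equivalent:*

*(i) Some estimate satisfying Assumption 1 has $\epsilon^*(T;F_0,G)=\bar\epsilon(G)$ whenever $\bar\epsilon(G)\in E\cup\{1/2\}$.*

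*(ii) $\Gamma(E)<\infty$.*

## 3 Consequences for breakdown points and maxbias curves

### 3.1 UNKNOWN ERROR DISTRIBUTION

Theorem 1 yields the exact solution of two minimax problems.

**Corollary 1** *For every $T$ satisfying Assumption 1,*
$$\sup_{F_0}d(T;F_0)\ge\frac1{16},\qquad \inf_{F_0,G_0}\frac{\epsilon^*(T;F_0,G_0)}{\bar\epsilon(G_0)}\le\frac23,$$
*where the models range over those in Assumption 2. The first bound is attained by $T_{9/16}$ and the second by $T_{2/3}$. Among estimates with $b(T)=1/2$, the sharp constants are $3/2-\sqrt2$ and $1/2$, and both are attained by the LMS-estimate $T_{1/2}$.*

For example, take an intercept and a balanced binary regressor, so that $\Delta=1/2$. The best breakdown point is $1/3$. However, no estimate in our class with nominal breakdown point $1/2$ can guarantee more than $1/4$.

### 3.2 NORMAL, LAPLACE AND STUDENT ERRORS

We have $a[\bar F(r)]=\int_1^\infty f_0(rs)/f_0(r)\,ds$. For the three laws below the integrand decreases in $r$, so $a$ is nondecreasing. Their usual tail expansions give the rest of Assumption 3 and the following asymptotic equivalents.

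| Errors | $a(z)$ as $z\to0$ | $\log\inf_{\mathcal T_\delta}B_T(\epsilon)$ as $\delta\to0$ |
|---|---|---|
| Normal | $1/[2\log(1/z)]$ | $I(\epsilon)/[2\delta\log(1/\delta)]$ |
| Laplace | $1/\log(1/z)$ | $I(\epsilon)/[\delta\log(1/\delta)]$ |
| Student $t_\nu$ | $1/\nu$ | $I(\epsilon)/(\nu\delta)$ |

For Student errors, condition (ii) of Theorem 3 means that $E$ is finite. For normal errors, it holds for $E=\{1/4+2^{-n^2}:n\ge2\}$ and fails for $E=\{1/4+2^{-n}:n\ge3\}$.

### 3.3 REGRESSORS WITH A DENSITY

Berrendero and Zamar (1995) assume $\Delta=0$. The obstruction is still present in their setting, as an unbounded ratio of maxbiases. Consider
$$G_{\pi,\tau}=\pi N(0,I_p)+(1-\pi)N(0,\tau^2I_p).$$
For $\tau=0$ this law has $\Delta=1-\pi$. For $\tau>0$ it is spherical, with a smooth density and finite moments.

Call $T$ *competitive* at $(\epsilon,F_0)$ if, for some finite $C$,
$$B_T(\epsilon;F_0,G_{\pi,\tau})\le C\,B_{T_\alpha}(\epsilon;F_0,G_{\pi,\tau})\quad\text{for all }\alpha\in[1/2,1),\ \ \pi,\tau\in(0,1).$$
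Standardizing the regressors multiplies both sides by the same factor.

**Corollary 2** *Let $T$ satisfy Assumption 1.*

*(a) For each $\epsilon\in(0,1/2)$ with $\epsilon\ne b(T)$, there is $F_0\in\mathcal M$ such that $T$ is not competitive at $(\epsilon,F_0)$.*

*(b) If $F_0$ satisfies Assumptions 2 and 3, the set of $\epsilon\in(0,1/2)$ such that $T$ is competitive at $(\epsilon,F_0)$ has Hausdorff dimension zero.*

## 4 A bound for M-estimates with general scale

MM-estimates are not of the form (1). Their maxbias was studied separately by Berrendero and Zamar (1995) and by Berrendero, Mendes and Tyler (2007). A direct argument shows that they suffer the same loss of breakdown point.

Let $\rho$ and $\chi$ be even, nondecreasing on $[0,\infty)$ and continuous at zero, with value 0 at zero and limit 1 at infinity. For $0<b\le1/2$, define
$$S(H)=\inf\Big\{s>0:\ E_H\chi\Big(\frac{y-\theta'x}{s}\Big)\le b\text{ for some }\theta\Big\},\qquad T(H)\in\arg\min_\theta E_H\rho\Big(\frac{y-\theta'x}{S(H)}\Big).$$

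**Theorem 4** *If $(1-b)\pi<b$, this estimate satisfies $\inf_{F_0\in\mathcal M}\epsilon^*(T;F_0,G_0)\le(1-b)\pi$.*

## 5 Further remarks

Theorems 1–3 concern a fixed criterion that sees only the absolute residuals. They do not cover criteria tuned to the observed regressors, and some such restriction is necessary. Indeed, for $p=1$, the median of $y/x$ given $x\ne0$ has breakdown point $\bar\epsilon(G_0)$ at every model, because the good observations with $x\neq0$ outweigh the outliers when $(1-\epsilon)\pi>\epsilon$.

Theorem 2 is asymptotic. Since $I(\epsilon)<(1+\log2)/8$, it leaves room for useful compromises at moderate $\delta$. The exact trade-off for fixed $\delta$, and the case of nonmonotone criteria, are not settled here.

## Appendix. Proofs

For a substochastic distribution function $A$ on $[0,\infty)$, define
$$J(A)=\sup\{J(K):K\ge A,\ K\text{ a distribution function}\}.$$
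This extends $J$, possibly with infinite values, and preserves Assumptions 1(a) and 1(b). Write
$$A_\epsilon=(1-\epsilon)F,\qquad D_\theta=\epsilon+(1-\epsilon)F_{H_0,\theta},\qquad L(\epsilon)=\log J(A_\epsilon).$$
The function $L$ is nondecreasing and $L(0)$ is finite. By symmetry and unimodality,
$$P(|u-c|\le r)\le F(r)\quad\text{for all }c\in\mathbb R,\ r\ge0.\tag{5}$$

Call a pair $(\epsilon,\pi)\in(0,1)\times(0,1]$ *tolerated* at $F_0$ if, for every $\zeta>0$, there is a distribution function $D$ on $[0,\infty)$ with
$$D\ge\epsilon+(1-\pi)A_\epsilon-\zeta,\qquad J(D)\ge J(A_\epsilon).\tag{6}$$

Parts (a) and (b) of the first lemma are a version, without continuity conditions, of Theorem 1 of Berrendero and Zamar (1995). The comparison between fitting the outliers and ignoring them is taken from that paper.

**Lemma 1** *Under Assumptions 1 and 2:*

*(a) If $J(D_\theta)<J(A_\epsilon)$, then $B_T(\epsilon)\ge\|\theta\|$.*

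*(b) If $\theta\mapsto J(F_{H,\theta})$ is lower semicontinuous for every $H$, and $J(D_\theta)>J(A_\epsilon)$ whenever $\|\theta\|>t$, then $B_T(\epsilon)\le t$.*

*(c) The pair $(\epsilon,\pi)$ is tolerated if $B_T(\epsilon;F_0,G_0)<\infty$ for some $G_0$ with $\Delta=1-\pi$, or if $\sup_{0<\tau<1}B_T(\epsilon;F_0,G_{\pi,\tau})<\infty$.*

*(d) If $(\epsilon,\pi)$ is tolerated, then $L(\epsilon)<\infty$ and $\epsilon\le(1-\epsilon)\pi$. In particular, $\epsilon^*\le\bar\epsilon(G_0)$.*

**Proof:**

(a) Choose $K\ge A_\epsilon$ with $J(K)>J(D_\theta)$, and let $R$ have distribution function $(K-1+\epsilon)_+/\epsilon$. For $0\le t<\|\theta\|$, let $\tilde H$ be the law of
$$x=\frac{R\,\theta}{\|\theta\|(\|\theta\|-t)},\qquad y=\theta'x.$$
Then $F_{H,\theta}=D_\theta$. If $\|\vartheta\|\le t$, the outliers satisfy $|y-\vartheta'x|\ge R$. Hence, by (5),
$$F_{H,\vartheta}\le A_\epsilon+(K-1+\epsilon)_+\le K.$$
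Thus no such $\vartheta$ is a minimizer. Let $t\uparrow\|\theta\|$.

(b) For $H\in V_\epsilon$ we have $F_{H,\theta}\le D_\theta$ and $F_{H,0}\ge A_\epsilon$. Every $\theta$ with $\|\theta\|>t$ is therefore strictly worse than zero. The minimum over the remaining ball is attained.

(c) In the first case, take $\theta$ with $P(\theta'x=0)=\Delta$ and $\|\theta\|>B_T(\epsilon)$. By (a), $D=D_\theta$ satisfies (6). In the second case, fix $\theta$ with norm larger than the supremum. With $Z\sim\Phi$ independent of $u$,
$$F_{H_0,\theta}(r)\ge(1-\pi)P(|u-\tau\|\theta\|Z|\le r).$$
The right side tends uniformly to $(1-\pi)F(r)$ as $\tau\to0$. So $D_\theta$ satisfies (6) for small $\tau$.

(d) Finiteness follows from (6). Suppose $\epsilon-(1-\epsilon)\pi=2\zeta>0$. Then (6) gives $D\ge A_\epsilon+\zeta\ge A_\epsilon(\lambda\,\cdot)$ for some $\lambda>1$. Hence $J(A_\epsilon)\le J(D)\le J(A_\epsilon)/\lambda$, which is impossible. □

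The quantile $K^{-1}(\alpha)$ is jointly lower semicontinuous in $(\alpha,K)$ under weak convergence, and $F_{H,\theta}$ is weakly continuous in $\theta$. Lower semicontinuity is preserved by suprema and by minimization over a compact parameter set. Therefore Lemma 1(b) applies to all the criteria constructed below.

**Lemma 2** *Let $\|\theta_n\|\to\infty$ and $q_n\ge0$.*

*(a) If $q_n\to q<\infty$, then $\limsup D_{\theta_n}(q_n)\le\epsilon+\Delta A_\epsilon(q)$.*

*(b) If $\Delta=0$ and $q_n=o(\|\theta_n\|)$, then $D_{\theta_n}(q_n)\to\epsilon$.*

**Proof:**

By passing to subsequences, assume $\theta_n/\|\theta_n\|\to v$. On $\{v'x\ne0\}$ we have $|u-\theta_n'x|/\|\theta_n\|\to|v'x|>0$, so this event contributes nothing to the limit. By (5), its complement contributes at most $\Delta F(q_n)$ to $F_{H_0,\theta_n}(q_n)$. □

**Proof of Theorem 1:**

The bound by $b$ holds by definition, so assume $b>0$. By Lemma 1(c), it is enough to prove:
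$$\text{if }\epsilon>(1-b)\pi,\text{ then }(\epsilon,\pi)\text{ is not tolerated at some }F_0\in\mathcal M.\tag{7}$$
Suppose that the pair is tolerated throughout $\mathcal M$. Choose $\epsilon_1\in(0,b)$ and $\gamma$ with $(1-\epsilon_1)\pi<\gamma<\epsilon$. Let $\Psi$ be the distribution function of $|Z|$. By Lemma 1(c) and (d),
$$C=J[(1-\epsilon_1)\Psi]<\infty,\qquad \gamma<(1-\epsilon)\pi.$$

Fix $\sigma>0$ and put $\zeta=(\epsilon-\gamma)/2$. Starting with $A^{(0)}=(1-\epsilon)\Psi$, we construct functions $A^{(n)}$, each equal to $A_\epsilon$ for some error law in $\mathcal M$. Given $A^{(n)}$, take $D$ as in (6) for that law. Choose $U$ with $D(U)\ge1-\epsilon$, and then $M$ with $\Psi(U/M)\le\zeta$. Set
$$A^{(n+1)}=\gamma\Psi(\cdot/\sigma)+(1-\pi)A^{(n)}+[(1-\epsilon)\pi-\gamma]\,\Psi(\cdot/M).$$
The coefficients are nonnegative and the total mass is $1-\epsilon$, so this function has the required form.

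On $[0,U]$ we have $A^{(n+1)}\le\gamma+(1-\pi)A^{(n)}+\zeta\le D$. On $(U,\infty)$ we have $A^{(n+1)}\le1-\epsilon\le D$. Therefore
$$J(A^{(n+1)})\ge J(D)\ge J(A^{(n)}).$$
On the other hand, induction gives $A^{(n)}\ge\gamma\pi^{-1}[1-(1-\pi)^n]\Psi(\cdot/\sigma)$. For large $n$ this is at least $(1-\epsilon_1)\Psi(\cdot/\sigma)$. Consequently,
$$0<J(\Psi)\le J(A^{(0)})\le J(A^{(n)})\le\sigma C.$$
As $\sigma$ was arbitrary, this is a contradiction, and (7) holds.

Now consider $T_\alpha$ with $\alpha=1-b$. If $\epsilon\ge b$, then $J(A_\epsilon)=\infty$, and the maxbias is infinite by Lemma 1(a). If $\epsilon<b$, then $J(A_\epsilon)=c$, where $A_\epsilon(c)=\alpha$.

When $\epsilon<\alpha\pi$, we have $\epsilon+\Delta A_\epsilon(c)<\alpha$. Lemma 2(a) gives $J(D_\theta)>c$ for all large $\|\theta\|$, and Lemma 1(b) makes the maxbias finite. When $\epsilon>\alpha\pi$, we have $\epsilon+\Delta A_\epsilon(c')\ge\alpha$ for some $c'<c$. Then $J(D_\theta)<c$ along a direction attaining $\Delta$, and the maxbias is infinite. □

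**Proof of Corollary 1:**

Every $\pi\in(0,1]$ occurs. Direct calculation gives
$$\sup_\pi\Big[\frac{\pi}{1+\pi}-\min\{b,(1-b)\pi\}\Big]=\max\Big\{\frac12-b,\ (1-\sqrt{1-b})^2\Big\},$$
$$\inf_\pi\frac{1+\pi}{\pi}\min\{b,(1-b)\pi\}=\min\{2b,\ 1-b\}.$$
The first expression is smallest at $b=7/16$, and the second is largest at $b=1/3$. Evaluate them at these points and at $b=1/2$, and apply Theorem 1. □

Under Assumption 3 we will use the relations
$$\log\frac{Q(z')}{Q(z)}=\int_{z'}^z\frac{a(s)}s\,ds\quad(0<z'\le z<1),\qquad a(z)\le C_0\,a(z')\Big(\frac z{z'}\Big)^{1/2}\quad(0<z'\le z\le\tfrac12),\tag{8}$$
with $C_0\ge1$. The inequality follows from monotonicity and iteration of $a(2z)\le\sqrt2\,a(z)$, which holds for small $z$. In the same way, $1/a(z)=o(z^{-\gamma})$ for every $\gamma>0$, and $a(cz)/a(z)\to1$ uniformly for $c$ in compact subsets of $(0,\infty)$.

The next lemma shows that each tolerated pair forces an increase of $L$.

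**Lemma 3** *Under Assumptions 1–3, let $(\epsilon,\pi)$ be tolerated, with $\pi<1$. Put $m=(1-\epsilon)\pi$, let $m<\epsilon'<1$, and define*
$$h=\epsilon'-m,\qquad \kappa=\frac{(1-\pi)(1-\epsilon)}{1-\epsilon'}.$$
*If $\kappa<1$, then $L(\epsilon')\ge L(\epsilon)+a(\kappa h)\log(1/\kappa)$.*

**Proof:**

Take $0<\zeta<h$ and $D$ as in (6). Define $\lambda$ by $\log\lambda=a[\kappa(h-\zeta)]\log(1/\kappa)$. For $r>0$ and $z=\bar F(r)$,
$$1-D(r)\le m+\zeta+\kappa(1-\epsilon')z.$$
If $z\le h-\zeta$, the right side is at most $\epsilon'$. If $z>h-\zeta$, then (8) gives $Q(\kappa z)\ge\lambda Q(z)$, that is, $\kappa z\le\bar F(\lambda r)$. In both cases,
$$1-D(r)\le\epsilon'+(1-\epsilon')\bar F(\lambda r).$$
Hence $D\ge A_{\epsilon'}(\lambda\,\cdot)$, and $J(A_\epsilon)\le J(D)\le J(A_{\epsilon'})/\lambda$. Let $\zeta\to0$. □

**Proof of Theorem 2:**

*Lower bound.* Fix $0<\eta<\epsilon$, let $\delta$ be small, and let $T\in\mathcal T_\delta$. For $t\in[\eta,\epsilon]$, define $\pi_t$ by
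$$\frac{\pi_t}{1+\pi_t}=t+(1+\eta)\delta.$$
The breakdown point at $G_{\pi_t,0}$ exceeds $t$, so $(t,\pi_t)$ is tolerated. In particular, $L(\epsilon)<\infty$.

Apply Lemma 3 to this pair with $\epsilon'=t^+=(1-t)\pi_t+\eta\delta$. Here $h=\eta\delta$ and $\kappa\to(1-2t)/(1-t)$. Uniformly in $t$ and $T$,
$$t^+-t=\delta\Big[\frac{1+\eta}{1-t}+\eta+o(1)\Big],\qquad L(t^+)-L(t)\ge a(\delta)\Big[\log\frac{1-t}{1-2t}+o(1)\Big].$$
Iterate $t\mapsto t^+$ from $\eta$ up to the last point not exceeding $\epsilon$. Adding the increments gives a Riemann sum, and so
$$L(\epsilon)-L(\eta)\ge\frac{a(\delta)}\delta\Big[\int_\eta^\epsilon\Big(\frac{1+\eta}{1-t}+\eta\Big)^{-1}\log\frac{1-t}{1-2t}\,dt+o(1)\Big].\tag{9}$$

We transfer this bound to $G_0$. Choose $R$ with $P_{H_0}(|u|+\|x\|\le R)\ge1-\eta$, and $C$ with $F(R/C)\le\epsilon$. Let $\|\theta\|\ge1$. For $r\ge R\|\theta\|$ we have $D_\theta(r)\ge1-\eta$, and for smaller $r$ we have $D_\theta(r)\ge\epsilon\ge F(R/C)$. Thus $D_\theta\ge A_\eta(\cdot/(C\|\theta\|))$, and
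$$J(D_\theta)\le C\|\theta\|\,J(A_\eta).$$
By Lemma 1(a), $\max\{1,B_T(\epsilon)\}\ge C^{-1}\exp[L(\epsilon)-L(\eta)]$. The constant $C$ depends on neither $T$ nor $\delta$, and $a(\delta)/\delta\to\infty$. Use (9), and let first $\delta\to0$ and then $\eta\to0$.

*Construction.* Put $N_\delta=a(\delta)/\delta$ and $\ell(t)=(1-t)\log[(1-t)/(1-2t)]$. The function $\ell$ is increasing on $[0,1/2)$, because
$$\ell'(t)=\frac1{1-2t}-\log\frac{1-t}{1-2t}>0.$$
Fix $0<\eta<1/2-\epsilon$. Let $W$ be continuous, with $W(0)=0$ and right derivative
$$W'(\beta)=\begin{cases}N_\delta[\ell(\beta)+\eta],&0\le\beta<1/2-\eta,\\ M,&1/2-\eta\le\beta<1/2.\end{cases}$$
Choose $M$ so large that $W$ is convex and $M\delta/2>\log[Q(\delta/2)/Q(1/2)]$. The criterion $J_W$ in (4) satisfies Assumption 1, since it is monotone, scale equivariant, and lies between two positive multiples of the median. Let $T$ be the resulting estimate.

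Since $A_t[Q(z')]=(1-t)(1-z')$, we have
$$J_W(A_t)\le\exp\{W[t+(1-t)z']\}\,Q(z')\quad\text{if }z'>0\text{ and }t+(1-t)z'\le1/2.\tag{10}$$

*The deficiency is at most $\delta$.* We show this for all $\delta<\eta/2$ below a threshold depending only on $F_0$ and $\eta$. Let $G$ be any regressor distribution with $e=\bar\epsilon(G)>\delta$. In this step $\Delta$ and $\pi$ refer to $G$, and the contamination fraction is $t=e-\delta$. We have
$$\Delta=\frac{1-2e}{1-e},\qquad m:=(1-t)\pi=t+\frac{\delta}{1-e}.$$

Suppose that $B_T(t;F_0,G)=\infty$. By Lemma 1(b), there are $\theta_n$ with $\|\theta_n\|\to\infty$ and $J_W(D_{\theta_n})\le J_W(A_t)<\infty$. Let $\beta_n$ attain the minimum in (4), and put $q_n=D_{\theta_n}^{-1}(1-\beta_n)$. These sequences are bounded, so we may assume that they converge to $\beta$ and $q$. With $z=\bar F(q)>0$, Lemma 2(a) gives
$$\exp[W(\beta)]\,q\le J_W(A_t),\qquad \beta\ge m+\Delta(1-t)z.\tag{11}$$
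Since $t<m\le\beta\le1/2$ and $\Delta(1-t)=1-t-m$, it follows that $z\le1/2$.

Suppose that $z'>0$ satisfies $t+(1-t)z'\le\beta$. Then (10), (11) and the convexity of $W$ imply
$$W'(t)\,[\beta-t-(1-t)z']\le\log\frac{Q(z')}{Q(z)}.\tag{12}$$
Put $k=(4C_0/\eta^2)^2$. We contradict (12) in each of three cases. In the last two, $e<1/2-\eta/2$ and hence $\Delta>\eta$.

1. If $t\ge1/2-\eta$, take $z'=\delta/2$. The bracket in (12) is at least $\delta/2$. The right side is at most $\log[Q(\delta/2)/Q(1/2)]$, contrary to the choice of $M$.

2. If $t<1/2-\eta$ and $z\le k\delta$, take $z'=\Delta z$. The bracket is at least $\delta/(1-e)$, and the right side is at most $a(k\delta)\log(1/\Delta)$. Hence
$$\ell(e-\delta)+\eta\le\frac{a(k\delta)}{a(\delta)}\,\ell(e).$$
This fails for small $\delta$, uniformly in $e$, because $\ell$ is bounded and uniformly continuous on $[0,1/2-\eta/2]$.

3. If $t<1/2-\eta$ and $z>k\delta$, take $z'=\delta$. The bracket is at least $\eta z/2$. By (8),
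$$\tfrac12\eta^2a(\delta)\,\frac z\delta\le2C_0\,a(\delta)\Big(\frac z\delta\Big)^{1/2},$$
which says that $z\le k\delta$.

Therefore $T\in\mathcal T_\delta$.

*The maxbias at $G_0$.* By Lemma 2(b), there are $c,R>0$, independent of $\delta$, such that
$$J_W(D_\theta)\ge D_\theta^{-1}(1/2)\ge c\|\theta\|\quad\text{for }\|\theta\|\ge R.$$
Lemma 1(b) and (10) now give
$$B_T(\epsilon;F_0,G_0)\le\max\{R,\ c^{-1}\exp[W(\epsilon+\delta)]\,Q(\delta)\}.$$
Here $W(\epsilon+\delta)=N_\delta[I(\epsilon)+\eta\epsilon+o(1)]$. By (8), $\log Q(\delta)=O(\log(1/\delta))=o(N_\delta)$. Letting $\delta\to0$ and then $\eta\to0$ proves (3).

An estimate with zero deficiency would belong to every $\mathcal T_\delta$ and have finite maxbias at $G_0$, contradicting (3). □

Call $e\in(0,1/2)$ *critical* if $(e,e/(1-e))$ is a limit of tolerated pairs.

**Lemma 4** *Under Assumptions 1–3, suppose that $E\subset[e_0,e_1]\subset(0,1/2)$ consists of critical points and $L(e_1)<\infty$. Then $\Gamma(E)<\infty$.*

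**Proof:**

Let $e<e'$ belong to $E$, and put $g=e'-e$ and $\epsilon'=e+e_0g<e'$. Apply Lemma 3 with this $\epsilon'$ along tolerated pairs converging to $(e,e/(1-e))$. In the limit,
$$h=e_0g,\qquad \kappa=\frac{1-2e}{1-\epsilon'}\in[1-2e_1,\ 1-e_0/2].$$
Thus the left limits of $L$ satisfy
$$L(e'-)-L(e-)\ge\frac{e_0}2\,a[(1-2e_1)e_0g]\ge c\,a(g),$$
where, by (8), $c>0$ depends only on $F_0$, $e_0$ and $e_1$. Summation gives $c\,\Gamma(E)\le L(e_1)-L(0)$. □

**Proof of Theorem 3:**

Assume (i). By Lemma 1(c), every point of $E$ is critical. Also $L(e_1)<\infty$, because the breakdown point is $1/2$ when $\Delta=0$. Lemma 4 gives (ii).

Assume (ii). With a constant $C>0$ to be specified, define for $0\le\beta\le1/2$
$$W(\beta)=\beta+C\sup\Big\{\sum_{i=1}^na(t_i-t_{i-1}):\ n\ge0,\ t_0<\dots<t_n=\beta,\ t_0,\dots,t_{n-1}\in E\Big\}.$$
This function is bounded and strictly increasing. It is lower semicontinuous, because each fixed choice of $t_0,\dots,t_{n-1}$ contributes a continuous nonnegative function on $\{\beta>t_{n-1}\}$. Moreover,
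$$W(\beta)\ge W(e)+C\,a(\beta-e)\quad\text{for }e\in E,\ \beta>e.\tag{13}$$
Set
$$J(K)=\min_{0\le\beta\le1/2}\exp[W(\beta)]\,S_\beta(K),\qquad S_\beta(K)=\sup_{0<z\le1/2}\frac{K^{-1}[(1-\beta)(1-z)]}{Q(z)}.$$
The minimum is attained by lower semicontinuity. This criterion is monotone and scale equivariant, and
$$K^{-1}(1/4)\le Q(1/2)\,J(K)\le\exp[W(1/2)]\,K^{-1}(1/2).$$
So Assumption 1 holds. Taking $\beta=\epsilon$ shows that $J(A_\epsilon)\le\exp[W(\epsilon)]$ for $\epsilon<1/2$.

Let $e=\bar\epsilon(G)\in E\cup\{1/2\}$, and suppose that $B_T(\epsilon;F_0,G)=\infty$ for some $0<\epsilon<e$. Lemma 1(b) gives $\theta_n$ with $\|\theta_n\|\to\infty$ and $J(D_{\theta_n})\le\exp[W(\epsilon)]$. Along a subsequence, the minimizers $\beta_n$ converge to some $\beta$, and $S_{\beta_n}(D_{\theta_n})$ converges to some $s$. Lower semicontinuity and Lemma 2(a) yield
$$s\exp[W(\beta)]\le\exp[W(\epsilon)],\tag{14}$$
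$$\epsilon+\Delta(1-\epsilon)F[sQ(z)]\ge(1-\beta)(1-z),\qquad 0<z\le1/2.\tag{15}$$
If $e=1/2$, then $\Delta=0$, and (15) fails for small $z$. So $e\in E$.

Put $m=(1-\epsilon)\pi>e$. Since $\Delta(1-\epsilon)>1-2e$, inequality (15) implies
$$m+(1-2e)\bar F[sQ(z)]\le\beta+z.$$
Letting $z\to0$ shows that $h=\beta-e>0$. Taking $z=h$ then gives $\bar F[sQ(h)]\le kh$, with $k=2/(1-2e_1)$.

If $kh\le1/2$, we get $s\ge Q(kh)/Q(h)$, and (8) gives $\log s\ge-C_0\sqrt k\,(\log k)\,a(h)$. If $kh>1/2$, use (15) with $z=1/2-e_1$ to obtain $F[sQ(z)]\ge(1-2e_1)/4$. In this case both $s$ and $a(h)$ are bounded below by positive constants depending only on $F_0$ and $e_1$.

In either case $\log s\ge-C\,a(h)$, for a constant $C$ depending only on $F_0$ and $e_1$. Use this constant in the definition of $W$. By (13),
$$W(\beta)+\log s\ge W(e)>W(\epsilon),$$
contradicting (14). Hence $\epsilon^*(T;F_0,G)\ge e$, and Lemma 1(d) gives equality. □

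**Proof of Corollary 2:**

Let $\epsilon/(1-\epsilon)<\pi<1$ and $\alpha=1/(1+\pi)$, so that $\epsilon<1-\alpha=\alpha\pi$. The proof of Theorem 1 shows that the condition of Lemma 1(b) holds for $T_\alpha$ at $G_{\pi,0}$. By (5), replacing $G_{\pi,0}$ with $G_{\pi,\tau}$ can only decrease $D_\theta$. Therefore $B_{T_\alpha}(\epsilon;F_0,G_{\pi,\tau})$ is bounded in $\tau$.

If $T$ is competitive at $(\epsilon,F_0)$, its maxbias is bounded in $\tau$ as well. By Lemma 1(c), all these pairs $(\epsilon,\pi)$ are then tolerated. In particular, $\epsilon$ is critical and $L(\epsilon)<\infty$.

(a) If $\epsilon>b(T)$, take $F_0=\Phi$, for which $B_T$ is infinite. If $\epsilon<b(T)$, choose $\pi$ strictly between $\epsilon/(1-\epsilon)$ and $\epsilon/[1-b(T)]$, and apply (7).

(b) Let $E$ be the set in question. For $e_0\le e_1$ in $E$, Lemma 4 gives $\Gamma=\Gamma(E\cap[e_0,e_1])<\infty$. An $h$-separated subset of $E\cap[e_0,e_1]$ has at most $1+\Gamma/a(h)$ points, and this is $o(h^{-\gamma})$ for every $\gamma>0$. So $E\cap[e_0,e_1]$ has dimension zero. Countably many such sets cover $E$. □

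**Proof of Theorem 4:**

Let $(1-b)\pi<\epsilon<b$, and choose $\gamma$ with $1-b<\gamma<\min\{1-\epsilon,\epsilon/\pi\}$. Define $F_0\in\mathcal M$ by
$$(1-\epsilon)F_0=\gamma N(0,1)+(1-\epsilon-\gamma)N(0,M^2).$$
For $H\in V_\epsilon$ we have $E_H\chi(y/s)\le1-\gamma+\gamma E\chi(Z/s)$. Hence $S(H)\le s_2$ for some $s_2$ independent of $H$ and $M$. Also $S(H)>0$, by (5) and $1-\epsilon>b$.

Put $w=1-\rho$ and $g(s)=(1-\epsilon)Ew(u/s)$. For $M$ large enough,
$$g(s)\le\gamma':=\gamma+Ew(MZ/s_2)<\epsilon/\pi\quad\text{for all }0<s\le s_2.$$
Take $\theta$ of norm $t$ in a direction attaining $\Delta$, and put the outliers at $(x,y)=(n\theta,nt^2)$. With $s=S(H)$,
$$E_Hw\Big(\frac{y-\theta'x}s\Big)\ge\Delta g(s)+\epsilon.$$
For $\|\vartheta\|\le t/2$, (5) gives
$$E_Hw\Big(\frac{y-\vartheta'x}s\Big)\le g(s)+\epsilon\,w\Big(\frac{nt^2}{2s_2}\Big).$$
Since $\epsilon>\pi\gamma'$, the first bound exceeds the second for large $n$. Thus $B_T(\epsilon)\ge t/2$ for every $t$. Let $\epsilon\downarrow(1-b)\pi$. □
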